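# A Short Proof of the Training-Time Scaling Law in Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should the training time on each task be of order $1/N$ when a gradual transition is split into $N$ tasks? Xu and Harish (2026) proved this law for linear regression tasks with a shared solution, using adiabatic expansions in a frame that moves with the zero-loss space. We prove all four parts of their theorem from three elementary estimates in the original coordinates. The trapezoidal rule gives the continuum limit together with its first-order correction. A scalar recursion for the gradient norm bounds learning progress from above. The length of the trajectory bounds it from below. The argument needs no moving frame and no large-budget expansion, and it extends from $C^3$ task paths to Lipschitz ones.

## 1 Introduction

A model is often trained on a succession of tasks, each close to the one before. Gradual domain adaptation uses such a succession to reach a distant target (Kumar et al., 2020), and continual learning asks what the model retains along the way (Evron et al., 2022). Appendix B reviews the work closest to ours.

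Xu and Harish (2026) fix a path of regression tasks, sample $N$ of them, and run gradient flow for time $s$ on each. Progress is the decrease in squared distance to the set of shared solutions. Their main result, Theorem 2 of that paper, shows that the limiting progress at total time $\tau=Ns$ has order $\tau$ for small $\tau$ and order $1/\tau$ for large $\tau$. It also shows that the best $s$ has order $1/N$, and that a single total budget is optimal up to $o(1/N)$.

Their proof, the only one we know, spends most of its effort on large budgets. It transports the zero-loss space along the path, splits the error into tangent and normal parts, and analyzes the coupled system in both continuous and discrete time. We ask: **Can the full theorem be proved without following the zero-loss space?**

It can. The gradient $H(t)v$ already lies in the range of the task Hessian $H(t)$, so training shrinks it exponentially, while a change of task perturbs it by $O(1/N)$. One geometric series therefore controls overtraining for every $N$ and $s$. In the other direction, a model that starts outside the shared solution set must travel some distance, and a gradient flow cannot travel without making progress.

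**Contributions.**

- We replace the large-budget analysis by two explicit inequalities, each with a one-paragraph proof (Lemmas 1 and 2).
- We obtain the continuum limit and its $1/N$ correction from a single comparison (Theorem 1). Together with the lemmas, this proves the full scaling law (Theorem 2).
- We show that the law holds for Lipschitz task paths (Proposition 1).

The three estimates adapt classical ideas, which are credited at the start of Appendix A.

## 2 Problem Setup

### 2.1 The task path

Task $t\in[0,1]$ has features $\xi\sim\mathcal D_t$ in $\mathbb R^d$ and labels $\xi^\top w^\star$. In terms of the error $v=w-w^\star$, its squared loss is $\frac12v^\top H(t)v$, where $H(t)=\mathbb E_{\mathcal D_t}[\xi\xi^\top]$. We assume that $H$ is a $C^2$ path of symmetric matrices with

$$\operatorname{spec}H(t)\subseteq\{0\}\cup[\mu,L],\qquad 0<\mu\le L<\infty. \tag{1}$$

This covers the $C^3$ constant-rank paths of Xu and Harish (2026). Matrix norms are operator norms, and $M$ denotes a Lipschitz constant of $H$. The shared solutions form the set $w^\star+\mathcal K$, where $\mathcal K=\bigcap_t\ker H(t)$.

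Diagonalizing $H=H(t)$ shows that, for all $z\in\mathbb R^d$ and $u\ge0$,

$$\|e^{-uH}z\|\le\|z\|,\qquad \|He^{-uH}z\|\le e^{-\mu u}\|Hz\|,\qquad \frac{\|Hz\|^2}{L}\le z^\top Hz\le\frac{\|Hz\|^2}{\mu}. \tag{2}$$

### 2.2 Training and progress

The initial error is any nonzero $v_0\in\ker H(0)\cap\mathcal K^\perp$. Progress is quadratic in $v_0$, so we normalize $\|v_0\|=1$. Since $v_0\notin\mathcal K$ and $H$ is continuous,

$$b:=\int_0^1\|H(t)v_0\|\,dt>0.$$

Write $t_j=j/N$ and $H_j=H(t_j)$. With time $s$ per task, the iterates and the learning progress are

$$v_j=e^{-sH_j}v_{j-1}\quad(1\le j\le N),\qquad \mathcal P_{N,s}=1-\|v_N\|^2.$$

By (2), $\|v_j\|\le1$ and $\mathcal P_{N,s}\ge0$. Exact fitting, $s=\infty$, is defined as the limit $s\to\infty$. Thus $s\mapsto\mathcal P_{N,s}$ is continuous on the compact interval $[0,\infty]$, and we let $s_N^\star$ denote any maximizer.

## 3 The Scaling Law from Three Estimates

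We begin with bounded budgets, where the task sequence is close to a continuous flow. We then bound the progress at all budgets and deduce the optimal scaling.

### 3.1 The limiting curve and its correction

For a total budget $\tau\in[0,\infty)$, define $x_\tau$ and the limiting progress by

$$\dot x_\tau(t)=-\tau H(t)x_\tau(t),\qquad x_\tau(0)=v_0,\qquad \mathcal P_\tau=1-\|x_\tau(1)\|^2. \tag{3}$$

The derivative of $\|x_\tau\|^2$ is $-2\tau x_\tau^\top Hx_\tau$. Hence $\|x_\tau(t)\|\le1$ and

$$0\le\mathcal P_\tau=2\tau\int_0^1x_\tau^\top Hx_\tau\,dt\le2L\tau. \tag{4}$$

**Theorem 1 (Dense tasks to first order).** *The functions $\tau\mapsto\mathcal P_\tau$ and $B(\tau):=\tau\,x_\tau(1)^\top H(1)x_\tau(1)$ are continuous on $[0,\infty)$. For each $T<\infty$, uniformly in $\tau\in[0,T]$, training with $s=\tau/N$ gives*

$$v_N=x_\tau(1)+\frac{\dot x_\tau(1)}{2N}+O(N^{-2}),\qquad \mathcal P_{N,\tau/N}=\mathcal P_\tau+\frac{B(\tau)}{N}+O(N^{-2}). \tag{5}$$

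Xu and Harish (2026) obtain the limit and the correction by two separate arguments.

**Proof sketch.** The iterates run half a step ahead of the flow. By the trapezoidal rule, the points $x_\tau(t_j)+\dot x_\tau(t_j)/(2N)$ satisfy the training recursion up to $O(N^{-3})$ per task. The first of them equals $v_0$ because the initial task is already fitted. Appendix A.1 has the full proof.

### 3.2 The optimal training time

**Theorem 2 (Scaling law; Xu and Harish, 2026, Theorem 2).** *In the setting of Section 2, the following hold.*

*(i) $\mathcal P_\tau>0$ for all $\tau\in(0,\infty)$. Moreover, $\mathcal P_\tau=\Theta(\tau)$ as $\tau\downarrow0$ and $\mathcal P_\tau=\Theta(\tau^{-1})$ as $\tau\to\infty$.*

*(ii) Let $s_N\in[0,\infty]$. If $Ns_N\to\tau\in(0,\infty)$, then $\mathcal P_{N,s_N}\to\mathcal P_\tau>0$. If $Ns_N\to0$ or $Ns_N\to\infty$, then $\mathcal P_{N,s_N}\to0$.*

*(iii) The set $\mathcal T$ of maximizers of $\mathcal P_\tau$ is a nonempty subset of $(0,\infty)$. For large $N$, all optimizers are finite and $s_N^\star=\Theta(N^{-1})$. All accumulation points of $Ns_N^\star$ lie in $\mathcal T$. If $\mathcal T=\{\tau^\star\}$, then $s_N^\star=\tau^\star/N+o(N^{-1})$.*

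*(iv) Some $\tau_\star\in\mathcal T$ satisfies $0\le\mathcal P_{N,s_N^\star}-\mathcal P_{N,\tau_\star/N}=o(N^{-1})$.*

**Proof idea.** Each task multiplies the gradient norm by at most $e^{-\mu s}$, and each switch adds at most $M/N$. This gives the first inequality below. The curve $x_\tau$ has length at least $b\tau/(1+L\tau)$, and Cauchy–Schwarz turns this into the second:

$$\mathcal P_{N,s}\le\frac{M^2}{\mu^2}\left(\frac1N+\frac{2}{\mu Ns}\right),\qquad \mathcal P_\tau\ge\frac{2b^2\tau}{L(1+L\tau)^2}.$$

With (4) and Theorem 1, these determine both tails. They also show that $\mathcal P_{N,\tau/N}$ converges uniformly on all of $[0,\infty]$, so the statements about optimizers follow by compactness. Appendices A.2–A.4 give the complete argument.

## 4 Scope of the Argument

### 4.1 Lipschitz task paths

The second derivative of $H$ enters only through the error of the trapezoidal rule. An approximation argument removes it, so the path may have corners.

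**Proposition 1 (Lipschitz paths).** *Theorem 2 holds for every Lipschitz path of symmetric matrices satisfying (1).*

The proof is in Appendix A.5.

### 4.2 An explicit range for the budget

At $\tau=1/L$, the lower bound equals $b^2/(2L^2)$. The upper bounds give $\mathcal P_\tau\le\min\{2L\tau,\,2M^2/(\mu^3\tau)\}$, as recorded in (8) below. Every $\tau\in\mathcal T$ therefore satisfies

$$\frac{b^2}{4L^3}\le\tau\le\frac{4L^2M^2}{\mu^3b^2}.$$

## 5 Discussion

The scaling law can be read off from the size of the gradient and the length of the trajectory, without locating the trajectory at large budgets. The moving frame remains useful for finer questions. Xu and Harish (2026) also use it to compute the exact coefficient of $1/\tau$ and to compare a fixed training time with exact fitting. Those results, like their theorem on paired nonlinear processes, are separate from Theorem 2, and we do not reprove them.

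## Appendix A Complete Proofs

**Origins of the tools.** The proof of Theorem 1 uses the familiar fact that half steps at the two ends can make a first-order product formula second order (Strang, 1968; Layden, 2021). Lemma 1 applies the contraction-plus-drift recursion of time-varying optimization (Popkov, 2005; Madden et al., 2020) to the gradient norm. Lemma 2 is a single-trajectory form of the classical persistent-excitation estimate (Sondhi and Mitra, 1976; Anderson, 1977; see also Chitour et al., 2020, equation (1.3)). The rule for choosing $\tau_\star$ in part (iv) is due to Xu and Harish (2026). What we add is the observation that these elementary estimates suffice for the whole theorem. No result from these papers is assumed below.

### A.1 The half-step comparison

*Proof of Theorem 1.* Let $h=1/N$, $s=\tau h$, and $x=x_\tau$. All implied constants depend only on $T$ and the path $H$. Define

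$$x_j^\pm:=x(t_j)\pm\frac h2\dot x(t_j)=\Bigl(I\mp\frac s2H_j\Bigr)x(t_j).$$

The difference

$$r_j:=x_j^--x_{j-1}^+=\int_{t_{j-1}}^{t_j}\dot x\,dt-\frac h2\bigl(\dot x(t_{j-1})+\dot x(t_j)\bigr) \tag{6}$$

is the error of the trapezoidal rule, so $\|r_j\|\le\frac{h^3}{12}\max_t\|x^{(3)}(t)\|$. Differentiating (3) twice expresses $x^{(3)}$ as a polynomial in $\tau,H,\dot H,\ddot H$ applied to $x$. Hence $r_j=O(h^3)$.

Apply the scalar expansion $e^{-z}(1+z/2)=1-z/2+O(z^3)$ to the eigenvalues of $sH_j$, which lie in $[0,TLh]$. It gives $e^{-sH_j}x_j^-=x_j^++O(h^3)$, and so

$$v_j-x_j^+=e^{-sH_j}\bigl(v_{j-1}-x_{j-1}^+-r_j\bigr)+O(h^3).$$

Since $H_0v_0=0$, we have $x_0^+=v_0$. Since $\|e^{-sH_j}\|\le1$, the errors at most add:

$$\|v_N-x_N^+\|\le\sum_{j=1}^N\|r_j\|+O(h^2). \tag{7}$$

The right side is $O(h^2)$, which proves the first formula in (5). Taking squared norms and using $x(1)^\top\dot x(1)=-B(\tau)$ proves the second.

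Finally, $v_N$ is continuous in $\tau$ and converges to $x_\tau(1)$ uniformly on $[0,T]$. Thus $x_\tau(1)$, $\mathcal P_\tau$, and $B(\tau)$ are continuous in $\tau$. ∎

### A.2 An upper bound from the gradient norm

**Lemma 1 (Overtraining bound).** *For all $N\ge1$ and $s\in(0,\infty]$,*

$$\mathcal P_{N,s}\le\frac{M^2}{\mu^2}\left(\frac1N+\frac{2}{\mu Ns}\right).$$

*Proof.* By continuity we may take $s<\infty$. Let $\rho=e^{-\mu s}$, let $g_j=\|H_jv_{j-1}\|$ be the gradient norm at the start of task $j$, and put $g_0=0$. By (2) and $H_0v_0=0$,

$$g_j\le\|H_{j-1}v_{j-1}\|+\|H_j-H_{j-1}\|\le\rho g_{j-1}+\frac MN,\qquad\text{so}\qquad g_j\le\frac{M}{N(1-\rho)}.$$

During task $j$, the error is $z(u)=e^{-uH_j}v_{j-1}$. Using (2) again,

$$\|v_{j-1}\|^2-\|v_j\|^2=2\int_0^sz^\top H_jz\,du\le\frac{2g_j^2}{\mu}\int_0^se^{-2\mu u}\,du=\frac{1-\rho^2}{\mu^2}\,g_j^2.$$

Summing over the $N$ tasks gives

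$$\mathcal P_{N,s}\le\frac{M^2}{\mu^2N}\cdot\frac{1+\rho}{1-\rho}=\frac{M^2}{\mu^2N}\left(1+\frac{2}{e^{\mu s}-1}\right),$$

and $e^{\mu s}-1\ge\mu s$ finishes the proof. ∎

### A.3 A lower bound from the trajectory length

**Lemma 2 (Guaranteed progress).** *For all $\tau\in(0,\infty)$,*

$$\mathcal P_\tau\ge\frac{2b^2\tau}{L(1+L\tau)^2}.$$

*Proof.* Let $x=x_\tau$ and $\ell=\int_0^1\|\dot x\|\,dt$, so that $\|x(t)-v_0\|\le\ell$ for all $t$. By (3),

$$\tau Hv_0=-\dot x+\tau H(v_0-x).$$

Taking norms and integrating gives $\tau b\le(1+L\tau)\ell$. Now (4), (2), and Cauchy–Schwarz yield

$$\mathcal P_\tau\ge\frac{2\tau}{L}\int_0^1\|Hx\|^2\,dt=\frac{2}{L\tau}\int_0^1\|\dot x\|^2\,dt\ge\frac{2\ell^2}{L\tau}\ge\frac{2b^2\tau}{L(1+L\tau)^2}.\qquad∎$$

### A.4 Proof of the scaling law

*Proof of Theorem 2.* For $\tau\in[0,\infty]$, write $F_N(\tau)=\mathcal P_{N,\tau/N}$ and $F(\tau)=\mathcal P_\tau$, with $F(\infty):=0$.

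**(i)** Put $s=\tau/N$ in Lemma 1 and let $N\to\infty$, using Theorem 1. Together with (4) and Lemma 2, this gives

$$\frac{2b^2\tau}{L(1+L\tau)^2}\le F(\tau)\le\min\left\{2L\tau,\ \frac{2M^2}{\mu^3\tau}\right\}\qquad(0<\tau<\infty). \tag{8}$$

Part (i) follows because $b>0$. We also see that $F$ is continuous on $[0,\infty]$ and vanishes exactly at the two endpoints.

**(ii)** Let $\varepsilon_N=\sup_{[0,\infty]}|F_N-F|$ and fix $T\in(0,\infty)$. On $[0,T]$, $F_N\to F$ uniformly by Theorem 1. On $[T,\infty]$, both functions lie between $0$ and $\frac{M^2}{\mu^2}\bigl(\frac1N+\frac2{\mu T}\bigr)$, by Lemma 1 and (8). Letting $N\to\infty$ and then $T\to\infty$ shows that $\varepsilon_N\to0$. Therefore $Ns_N\to\tau\in[0,\infty]$ implies $F_N(Ns_N)\to F(\tau)$, which covers all three regimes.

**(iii)** Let $m=\max F>0$. The sets $\mathcal T=\{F=m\}$ and $\mathcal J=\{F\ge m/2\}$ are nonempty compact subsets of $(0,\infty)$. Every optimal budget $\tau_N=Ns_N^\star$ satisfies

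$$F(\tau_N)\ge F_N(\tau_N)-\varepsilon_N=\max F_N-\varepsilon_N\ge m-2\varepsilon_N.$$

Once $\varepsilon_N\le m/4$, all optimal budgets lie in $\mathcal J$, so $s_N^\star$ is finite and $\Theta(N^{-1})$. By continuity of $F$, every accumulation point of $\tau_N$ lies in $\mathcal T$. If $\mathcal T=\{\tau^\star\}$, compactness gives $\tau_N\to\tau^\star$.

**(iv)** Let $\tau_\star$ maximize the continuous function $B$ on $\mathcal T$. Apply (5) with $T=\max\mathcal J$ and use $F(\tau_N)\le F(\tau_\star)$. For large $N$,

$$0\le N\bigl(F_N(\tau_N)-F_N(\tau_\star)\bigr)\le B(\tau_N)-B(\tau_\star)+o(1).$$

By (iii), $\limsup B(\tau_N)\le\max_{\mathcal T}B=B(\tau_\star)$. The middle term therefore tends to zero. ∎

### A.5 Extension to Lipschitz paths

*Proof of Proposition 1.* Lemmas 1 and 2 and inequality (7) use no derivative of $H$. Appendix A.4 needs (5) only with a remainder $o(h)$ that is uniform on $[0,T]$, where $h=1/N$. It is thus enough to prove that $\sum_j\|r_j\|=o(h)$ uniformly in $\tau\in[0,T]$.

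The function $\dot x=-\tau Hx$ is Lipschitz, and $\ddot x=(\tau^2H^2-\tau\dot H)x$ almost everywhere. Given $\delta>0$, choose a $C^1$ matrix path $G$ with $\int_0^1\|\dot H-G\|\,dt\le\delta$, and put $f=(\tau^2H^2-\tau G)x$. Then $\int_0^1\|\ddot x-f\|\,dt\le T\delta$, and $f$ has a Lipschitz constant $C$ independent of $\tau\in[0,T]$.

Let $c_j$ be the midpoint of $[t_{j-1},t_j]$. Integrating (6) by parts, and noting that $t-c_j$ has mean zero on this interval, gives

$$r_j=-\int_{t_{j-1}}^{t_j}(t-c_j)\bigl(\ddot x(t)-f(c_j)\bigr)\,dt.$$

Hence $h^{-1}\sum_j\|r_j\|\le\frac12(T\delta+Ch)$. Let $h\to0$ and then $\delta\to0$. ∎

## Appendix B Related Work

The problem, the statement of Theorem 2, and the expansion (5) come from Xu and Harish (2026). Their proof builds on Kato transport (Kato, 1950) and adiabatic theory for contracting evolutions (Avron et al., 2012). It establishes smoothness of the nullspace projector, expands the continuous dynamics in the transported frame, controls a coupled discrete recursion in that frame, and identifies the kernels of two coefficient operators. Lemmas 1 and 2 replace all four steps.

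Adaptive control studies the flow $\dot x=-S(t)x$ with positive semidefinite $S$ under persistent excitation (Sondhi and Mitra, 1976; Anderson, 1977). The guaranteed decay rate there has the same dependence on the gain as Lemma 2 has on $\tau$. Chitour et al. (2020) show that this dependence is sharp for a worst-case choice of $S$. Theorem 2 requires a matching upper bound on each fixed path, uniformly over discretizations, and Lemma 1 supplies it.

Time-varying optimization bounds tracking error by balancing contraction against drift, typically under strong convexity (Popkov, 2005; Madden et al., 2020). Here the losses have flat directions, but the gradient still contracts. Accurate tracking then becomes an upper bound on progress toward the shared solutions.

In continual linear regression, Evron et al. (2022) analyze forgetting when each task is fitted exactly, and Karpel and Soudry (2026) study optimal regularization and step sizes in high dimension. The law proved here concerns a different limit, in which one fixed path is sampled more and more finely.
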